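\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\rdss}{\mathrm{RDSS}}
\newcommand{\lin}{\mathrm{LIN}}
\newcommand{\indx}{\mathrm{INDEX}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\fix}{\mathrm{Fix}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Uncomputability of Storage Capacity\\ with Bounded Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We study recoverable distributed storage on a directed graph, where every
vertex stores $p$ symbols and every symbol must be recovered from at most $r$
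symbols held by neighboring vertices. For $r=1$, the best dimension over all
$p$ is the fractional cycle packing number. We show that for every fixed
$r\ge2$ it is uncomputable: no algorithm, given an $n$-vertex graph and
$\epsilon>0$, finds it to within $\epsilon n$. This holds for linear and for
nonlinear codes, whether the alphabet is fixed or optimized. Hence, over a
fixed alphabet, no computable function of $n$ bounds the $p$ needed to
approach the optimum. By duality, the rate of index codes that use at most $r$
symbols of side information per decoded symbol is uncomputable too. The proof
is a reduction from the undecidability theorem of Bowen, Chapman, Lubotzky and
Vidick. The case of unrestricted locality is not settled here.
\end{abstract}

\section{Introduction}

The repair of a failed server is subject to two kinds of constraints. The
first limits \emph{how many} symbols are read. A code has locality $r$ if each
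of its symbols is a function of at most $r$ others \cite{gopalan}, and the
largest rate of such a code is $r/(r+1)$ \cite{gopalan,tamo}. The second
limits \emph{where} these symbols come from. In the recoverable distributed
storage system (RDSS) model of Mazumdar \cite{mazumdar}, the network is a
directed graph, and each vertex has to be recovered from its neighborhood. It
is shown in \cite{mazumdar} (see also \cite{alon,shanmugam}) that this problem
is dual to index coding \cite{baryossef}.

The last section of \cite{mazumdar} lets each vertex store a vector of $p$
symbols, and builds in polynomial time a code within a factor
$O(\log n\log\log n)$ of the optimum. That code comes from a fractional
packing of cycles \cite{chaudhry,seymour}. It repairs each symbol by copying
one other symbol, so its locality is one. The paper closes by asking how large
$p$ has to be for this construction.

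Here we keep both constraints and go past locality one. One may think of a
vertex as a rack of $p$ servers, each of which is repaired from $r$ servers in
adjacent racks. How much can such a system store, and how large must the racks
be? For $r=1$ a linear program answers both questions. We show that for every
$r\ge2$ no algorithm approximates the capacity to a prescribed accuracy,
however long it runs, and that the required rack size has no computable bound.
It follows that no effective family of converse bounds is tight on all graphs.

\subsection{Undecidability in Coding Problems}

Several \emph{exact} questions on noiseless networks are known to be
undecidable. They include the solvability of a network \cite{li}, the
representability of a matroid by subspaces or by random variables
\cite{kuhne1,kuhne2}, and whether the broadcast rate of an index coding
problem is below a given integer \cite[Thm.~9]{bag}. These results do not rule
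out an approximation algorithm, because a number can be computable to any
accuracy even if its comparison with a threshold is undecidable.

Capacities that cannot even be approximated are known for channels with memory
\cite{elkouss} and for several multi-user channels (see \cite{gaussian} and
the references there). In those problems the law of the channel is part of the
input. Our input is only a graph. We know of no earlier result of this kind
for storage codes or index codes.

Our source of undecidability is the theorem of Bowen, Chapman, Lubotzky and
Vidick \cite{bclv,bcv} on finite permutation actions, which strengthens
$\mathrm{MIP}^*=\mathrm{RE}$ \cite{jnvwy} and refutes the Aldous--Lyons
conjecture. We borrow two more ideas. Products are encoded by triangles, as in
the Dowling geometries used in \cite{kuhne2}. Several demands for one message
are merged by a variant of the gadget of Dougherty and Zeger \cite{dougherty}.
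The new step is a rigidity property of local repair: in any nearly optimal
code on our graphs, the \emph{repair sets} form permutations that nearly
satisfy prescribed relations. The error is linear in the loss of dimension,
and does not depend on $p$, the alphabet or the recovery functions.

\subsection{Organization}

Section~\ref{sec:model} defines the model, settles locality one, and states
the main theorem and the result that we take from \cite{bclv,bcv}. The proof
is in Section~\ref{sec:proof}. Section~\ref{sec:ext} gives the consequences
for the length of vector codes and for index coding, and lists what remains
open.

\section{Recoverable storage with bounded locality}\label{sec:model}

Let $G(V,E)$ be a directed graph without loops on $n$ vertices, and let
$N(v)=\{u:(v,u)\in E\}$. Let $q$ be a prime power. Each vertex stores a vector
in $\ff_q^p$. We call the $np$ coordinates \emph{symbols}.

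\begin{definition}
A nonempty set $\cC\subseteq\ff_q^{np}$ is a \emph{vector RDSS code of
locality $r$} for $G$ if the following holds. For every vertex $v$ and every
symbol $z$ stored at $v$, there is a set of at most $r$ symbols stored in
$N(v)$ whose values determine the value of $z$ in every codeword. We fix one
such set and say that $z$ \emph{reads} its members. The \emph{dimension} of
$\cC$ is $\frac1p\log_q|\cC|$.
\end{definition}

Let $\rdss_q^{(r)}(G)$ be the supremum of the dimension over all $p$ and all
such codes. Let $\lin_q^{(r)}(G)$ be the same supremum over linear codes, and
let $\rdss^{(r)}(G)=\sup_q\rdss_q^{(r)}(G)$. Then
$$
\lin_q^{(r)}(G)\le\rdss_q^{(r)}(G)\le\rdss^{(r)}(G).
$$
As $r\to\infty$, the middle quantity increases to the best dimension of a
vector RDSS code in the sense of \cite{mazumdar}.

For example, if $G$ is complete and $r<n$, all three quantities equal
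$nr/(r+1)$. The upper bound is the rate bound for locally recoverable codes.
It is met by placing one parity check on each set of $r+1$ vertices.

A \emph{fractional cycle packing} gives nonnegative weights to the directed
cycles of $G$ so that the weight through any vertex is at most one. Its
largest total weight, $\nu^*(G)$, can be found in polynomial time.

\begin{proposition}\label{prop:one}
For every $G$ and $q$,
$$\lin_q^{(1)}(G)=\rdss^{(1)}(G)=\nu^*(G).$$
\end{proposition}
\begin{IEEEproof}
Take an optimal packing with weights in $\frac1p\mathbb Z$. On a cycle of
weight $j/p$, replicate $j$ free symbols at all vertices. This is a linear
code of locality one and dimension $\nu^*(G)$.

Conversely, in a code of locality one, draw an arc from each symbol to the
symbol it reads. Following arcs, we reach either a constant symbol or a cycle.
The cycles are disjoint, and one symbol from each determines the codeword.
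Each cycle projects to a closed walk in $G$, which contains a cycle of $G$.
Weight $1/p$ on each of these is a fractional packing. So the dimension is at
most $\nu^*(G)$.
\end{IEEEproof}

The contents of a feedback vertex set determine the whole codeword. By
\cite{seymour}, $\nu^*(G)$ is therefore within a factor $O(\log n\log\log n)$
of the optimum for every $r$. Our main result is that an arbitrarily good
approximation is impossible once $r\ge2$.

\begin{theorem}\label{thm:main}
Fix $r\ge2$ and a prime power $q$. Let $F$ be any function on directed graphs
such that
$$
\lin_q^{(r)}(G)\le F(G)\le\rdss^{(r)}(G).
$$
There is no algorithm that, given an $n$-vertex graph $G$ and a rational
$\epsilon>0$, outputs a rational number within $\epsilon n$ of $F(G)$. Nor is
there an algorithm whose error is always at most $n^{0.99}$.
\end{theorem}

\subsection{The result of \cite{bclv,bcv}}

A \emph{test} $\cT$ consists of a finite set $\Sigma$, a finite set $K$ of
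non-identity elements of the free group on $\Sigma$, and a function
$\varphi:2^K\to[0,1]\cap\mathbb Q$. A \emph{finite action} $\sigma$ assigns to
each $s\in\Sigma$ a permutation $\sigma_s$ of a nonempty finite set $\Omega$.
This defines $\sigma_w$ for every group element $w$, with
$\sigma_{uv}=\sigma_u\sigma_v$. Put
$\fix(\omega)=\{w\in K:\sigma_w\omega=\omega\}$ and
\begin{gather*}
\val(\cT,\sigma)=\frac1{|\Omega|}\sum_{\omega\in\Omega}\varphi(\fix(\omega)),\\
\val(\cT)=\sup_\sigma\val(\cT,\sigma).
\end{gather*}

\begin{theorem}[\cite{bclv,bcv}]\label{thm:al}
There is no algorithm that, given a test $\cT$ and a rational $\theta>0$,
outputs a rational number within $\theta$ of $\val(\cT)$.
\end{theorem}

In \cite{bclv}, a \emph{subgroup test} is a distribution over finitely many
challenges. Each challenge accepts or rejects a point according to which words
of a finite set fix it. To get the form above, let $K$ be the union of these
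sets with the identity removed, and let $\varphi$ be the probability of
acceptance. Then $\val(\cT)$ is the \emph{sofic value} of \cite{bclv}.

\section{The proof of uncomputability}\label{sec:proof}

Fix $r\ge2$. We describe graphs through \emph{block graphs}. These are
directed graphs whose nodes are called blocks. A block $b$ holds $|b|\ge0$
symbols, and in a code each of them reads at most $r$ symbols from the blocks
of $N(b)$. If all sizes are multiples of $p$, we may replace each block $b$ by
$|b|/p$ vertices, joined to all vertices of the blocks in $N(b)$. A code on
the block graph is then exactly a vector RDSS code of locality $r$ on this
graph.

Given a code, we pick a codeword uniformly at random and treat every set of
symbols as a random variable. Entropies are in base $q$, so $H(A)\le|A|$ for
every set $A$ of symbols.

\subsection{Several demands on one block}

A vertex has only one recovery rule, but we will need to impose many. A
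\emph{demand system} consists of:
\begin{enumerate}
\item \emph{source blocks};
\item an ordered list of \emph{derived blocks}, each with a neighborhood made
of source blocks and earlier derived blocks;
\item a list of \emph{demands} $(b,U)$, where $b$ is a source block and $U$ is
a set of other blocks.
\end{enumerate}
Let $\cX$ be the set of all source symbols, and let
\begin{equation}\label{eq:k}
k=|\cX|+\sum_{\text{demands }(b,U)}|b|.
\end{equation}

\begin{lemma}\label{lem:demand}
A demand system can be effectively extended to a block graph, which does not
depend on the sizes. The derived blocks keep their neighborhoods, every new
block has the size of a designated source block, and the following hold.

(a) Every code has $\log_q|\cC|\le k$. If $\log_q|\cC|=k-\delta$, then
\begin{align}
H(A\mid\cX\setminus A)&\ge|A|-\delta&&\text{for all }A\subseteq\cX,
\label{eq:ind}\\
H(b\mid U)&\le2\delta&&\text{for all demands }(b,U).\label{eq:dem}
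\end{align}

(b) Suppose every derived symbol can be defined as a linear combination of at
most $r$ symbols of its neighborhood in such a way that, for every demand
$(b,U)$, each symbol of $b$ is a linear combination of at most $r+1$ symbols
of $U$. Then there is a linear code with $\log_q|\cC|=k$.
\end{lemma}
\begin{IEEEproof}
Fix a source block $b$ with demands $(b,U_1),\dots,(b,U_d)$. Add blocks
$y_1,\dots,y_d$ and $m_b$ of size $|b|$, and prescribe that
\begin{itemize}
\item $m_b$ is computed from $b,y_1,\dots,y_d$;
\item $b$ is computed from $m_b,y_1,\dots,y_d$;
\item $y_j$ is computed from $m_b$, $U_j$ and the $y_i$ with $i\ne j$.
\end{itemize}
Here ``$e$ is computed from $W$'' means that we add $t=d+r+1$ relay blocks
$e_1,\dots,e_t$ of size $|e|$, with $N(e_1)=W$, $N(e_i)=W\cup\{e_{i-1}\}$ for
$i>1$, and $N(e)=\{e_t\}$. In any code $e$ is then a function of $W$.
Conversely, by storing partial sums in the relays, each symbol of $e$ can be
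made any linear combination of at most $t$ symbols of $W$, with locality two.

For (b), choose all source symbols and all symbols of the $y_j$ freely. Put
$m_b=b+y_1+\dots+y_d$, symbol by symbol. Each of the three rules is then a
linear combination of at most $t$ symbols.

For (a), note that the source blocks and the $y_j$ hold $k$ symbols in all,
and that they meet every cycle of the block graph. So they determine the
codeword, and their joint entropy is $k-\delta$. Hence any set $A$ of these
symbols has entropy at least $|A|-\delta$ given all the others. This includes
\eqref{eq:ind}.

Fix a demand $(b,U)$ with $U=U_j$. Write $y=(y_1,\dots,y_d)$, and let $y'$ be
$y$ without $y_j$. Since $U$ is a function of $\cX$, we have
$H(y_j\mid U,y')\ge|b|-\delta$. Since $m_b,U,y'$ determine $y_j$,
$$
H(m_b\mid U,y)=H(m_b\mid U,y')-H(y_j\mid U,y')\le\delta .
$$
As $m_b$ and $y$ determine $b$, we get $H(b\mid U,y)\le\delta$. Finally,
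$I(b;y\mid U)\le I(\cX;y)\le\delta$, which gives \eqref{eq:dem}.
\end{IEEEproof}

\subsection{The graph of a test}

Fix a test $\cT=(\Sigma,K,\varphi)$. Let $L$ be a ball of positive radius
about the identity $1$ of the free group, large enough to contain $K$. The set
of \emph{colors} is
$$
\Lambda=2^K\times\{1,\dots,2|K|+1\}.
$$
The first coordinate of a color $c$ is written $K_c$. It will be the set of
words that fix the points of color $c$. The second coordinate will certify
that the other words move them.

A \emph{check} is a tuple $\tau=(c,u,v,w)\in\Lambda\times L^3$ such that
\begin{equation}\label{eq:check}
w=uv,\qquad\text{or}\qquad u=v=1\text{ and }w\in K_c .
\end{equation}
It stands for the statement that $\sigma_u\sigma_v=\sigma_w$ on the points of
color $c$.

Let $n_c\ge0$, $c\in\Lambda$, be integers with sum $N\ge1$. We now define a
demand system with these sizes.

\emph{Source blocks.} For each color $c$ there are blocks $X^1_c$ and $X^3_c$
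of size $n_c$. Their unions over $c$ are $X^1$ and $X^3$. There are blocks
$X^2,D_1,\dots,D_{r-2}$ of size $N$, and $D$ is the union of the $D_i$ (empty
if $r=2$). For each check $\tau=(c,u,v,w)$ there is a block $S_\tau$ of size
$n_c$.

\emph{Derived blocks.} For each $w\in L$, color $c$ and check
$\tau=(c,u,v,w)$ we have the following blocks.
$$
\begin{array}{c|c|l}
\text{block}&\text{size}&\text{neighborhood}\\ \hline
P_w&N&X^1,\ X^2,\ D\\
Q_w&N&X^2,\ X^3,\ D\\
R_{w,c}&n_c&X^1_c,\ J_{w,c},\ D\\
M_\tau&n_c&R_{w,c},\ S_\tau
\end{array}
$$
Here
\begin{equation}\label{eq:J}
J_{w,c}=\begin{cases}
X^3_c&\text{if }w=1,\\
X^3\setminus X^3_c&\text{if }w\in K\setminus K_c,\\
X^3&\text{otherwise.}
\end{cases}
\end{equation}
Let $R_w=\bigcup_cR_{w,c}$. We call the sets $P_w,Q_w,R_w$ \emph{links}. Each
link has $N$ symbols and reads only from $r$ disjoint sets of $N$ source
symbols, its \emph{sides}. These are $D_1,\dots,D_{r-2}$ and two of
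$X^1,X^2,X^3$.

\emph{Demands.}
\begin{enumerate}
\item[(D1)] For each link $Z$ and each side $A$ of $Z$, every block of $A$ is
demanded from $Z$ and the other sides of $Z$.
\item[(D2)] For each check $\tau=(c,u,v,w)$, the block $X^1_c$ is demanded
from $M_\tau,S_\tau,X^3,D$, and the block $S_\tau$ is demanded from
$M_\tau,P_v,Q_u,D$.
\end{enumerate}

Let $\mathcal B$ be the block graph that Lemma~\ref{lem:demand} gives for this
system. Each of its blocks has size $N$ or some $n_c$. The two lemmas below
say that its optimal codes correspond to finite actions.

\begin{lemma}\label{lem:complete}
Let $\sigma$ be a finite action on $\Omega$. There is a partition of $\Omega$
into sets $\Omega_c$, $c\in\Lambda$, with $\fix(\omega)=K_c$ on $\Omega_c$,
such that the following holds. For every $m\ge1$ and every $q$, the graph
$\mathcal B$ with sizes $n_c=m|\Omega_c|$ has a linear code with
$\log_q|\cC|=k$.
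\end{lemma}

\begin{lemma}\label{lem:sound}
There is a constant $\kappa$, computable from $\cT$ and $r$, with the
following property. If $\mathcal B$, with any sizes $n_c$, has a code over any
alphabet with $\log_q|\cC|=k-\delta$, then
$$
\val(\cT)\ge\frac1N\sum_cn_c\,\varphi(K_c)-\frac{\kappa\delta}N .
$$
\end{lemma}

\subsection{From permutations to codes}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:complete}]
Join $\omega$ to $\sigma_w\omega$ whenever $w\in K$ and
$\sigma_w\omega\ne\omega$. This graph has maximum degree at most $2|K|$, so it
has a proper coloring with $2|K|+1$ colors. Together with $\fix(\omega)$, this
assigns a color in $\Lambda$ to each point. The code for general $m$ is $m$
independent copies of the code for $m=1$, so let $m=1$.

Index the symbols of each block by $\Omega$ or by $\Omega_c$, according to its
size. Write $d(\omega)=\sum_iD_i(\omega)$ and define
\begin{align*}
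P_w(\omega)&=X^1(\omega)-X^2(\sigma_w\omega)+d(\omega),\\
Q_w(\omega)&=X^2(\omega)-X^3(\sigma_w\omega)+d(\omega),\\
R_w(\omega)&=X^1(\omega)-X^3(\sigma_w\omega)+d(\omega),\\
M_\tau(\omega)&=R_w(\omega)+S_\tau(\omega).
\end{align*}
Each symbol reads at most $r$ symbols. The restriction \eqref{eq:J} is
respected: if $\omega\in\Omega_c$ and $w\in K\setminus K_c$, then
$\sigma_w\omega\ne\omega$, so $\sigma_w\omega\notin\Omega_c$.

Every symbol of a side occurs in exactly one symbol of the link. So (D1) is
met with $r$ terms. Now let $\tau=(c,u,v,w)$ be a check and
$\omega\in\Omega_c$. By \eqref{eq:check},
$\sigma_u\sigma_v\omega=\sigma_w\omega$. Therefore
\begin{align*}
X^1(\omega)&=M_\tau(\omega)-S_\tau(\omega)+X^3(\sigma_w\omega)-d(\omega),\\
S_\tau(\omega)&=M_\tau(\omega)-P_v(\omega)-Q_u(\sigma_v\omega)
+d(\sigma_v\omega).
\end{align*}
So (D2) is met with $r+1$ terms, and Lemma~\ref{lem:demand}(b) applies.
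\end{IEEEproof}

\subsection{From codes to permutations}

Throughout this subsection, fix a code on $\mathcal B$ with
$\log_q|\cC|=k-\delta$. Nothing is assumed about its recovery functions. Put
$\gamma=(2|\Lambda|+1)\delta$. A side consists of at most $|\Lambda|$ blocks.
So by (D1) and \eqref{eq:dem}, for every link $Z$ and side $A$,
\begin{equation}\label{eq:side}
H(A\mid Z,\bar A)\le\gamma-\delta,
\end{equation}
where $\bar A$ is the union of the other sides.

The next lemma is the only place where the bound on locality is used.

\begin{lemma}\label{lem:regular}
In each link $Z$, all but at most $r\gamma$ symbols can be declared
\emph{regular}, so that the following hold.

(a) A regular symbol reads exactly one symbol from each side, and no two
regular symbols of $Z$ read a common symbol.

(b) Let $Z'$ be a set of regular symbols of $Z$, and let $A'$ be the set of
symbols they read in one side $A$. Then
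$$
H(Z'\mid\cX\setminus A')\ge|Z'|-(r+1)\gamma .
$$
\end{lemma}
\begin{IEEEproof}
Fix a side $A$, and consider the bipartite graph that joins each symbol of $Z$
to the symbols it reads in $A$. Any vertex cover of this graph determines $Z$,
given $\bar A$. By \eqref{eq:ind} and \eqref{eq:side},
$$
H(Z\mid\bar A)\ge H(A\mid\bar A)-H(A\mid Z,\bar A)\ge N-\gamma .
$$
So every vertex cover has size at least $N-\gamma$. By K\H{o}nig's theorem
there is a matching of size at least $N-\gamma$.

Choose such a matching for each of the $r$ sides. Call a symbol of $Z$ regular
if all $r$ matchings cover it. At most $r\gamma$ symbols are not regular. A
regular symbol reads its $r$ partners, and since the locality is $r$, it reads
nothing else. This proves (a).

By (a), we have $|A'|=|Z'|$, and the regular symbols outside $Z'$ are
functions of $\cX\setminus A'$. Hence
\begin{align*}
H(Z'\mid\cX\setminus A')&\ge H(Z\mid\cX\setminus A')-r\gamma\\
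&\ge H(A'\mid\cX\setminus A')-H(A\mid Z,\bar A)-r\gamma\\
&\ge|Z'|-(r+1)\gamma ,
\end{align*}
again by \eqref{eq:ind} and \eqref{eq:side}.
\end{IEEEproof}

The regular symbols of $P_w$, $Q_w$ and $R_w$ thus define partial injections
$$
f_w:X^1\to X^2,\quad g_w:X^2\to X^3,\quad h_w:X^1\to X^3 .
$$
Each is defined on all but at most $r\gamma$ points. The next two lemmas show
that these maps nearly satisfy the checks.

\begin{lemma}\label{lem:fd}
For every check $\tau=(c,u,v,w)$,
$$
H(R_{w,c}\mid P_v,Q_u,D)\le7\delta .
$$
\end{lemma}
\begin{IEEEproof}
Write $R=R_{w,c}$, $M=M_\tau$, $S=S_\tau$ and $W=(P_v,Q_u,D)$. Each of $R$,
$M$, $S$ has $n_c$ symbols. The first demand of (D2), with \eqref{eq:ind} and
\eqref{eq:dem}, gives
\begin{align*}
H(M\mid S)&\ge H(X^1_c\mid S,X^3,D)\\
&\quad-H(X^1_c\mid M,S,X^3,D)\ge n_c-3\delta .
\end{align*}
Since $M$ is a function of $(R,S)$, it follows that
$$
H(R\mid M,S)=H(R\mid S)-H(M\mid S)\le3\delta .
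$$
The variable $W$ is a function of $\cX\setminus S$. So the second demand of
(D2) gives
\begin{align*}
H(M\mid S,W)&=H(M\mid W)+H(S\mid M,W)-H(S\mid W)\\
&\le n_c+2\delta-(n_c-\delta)=3\delta .
\end{align*}
Thus $H(R\mid S,W)\le6\delta$. Finally $R$ is also a function of
$\cX\setminus S$, so $I(R;S\mid W)\le I(\cX\setminus S;S)\le\delta$.
\end{IEEEproof}

From now on, $O(\delta)$ denotes a quantity that is at most $\delta$ times a
constant computable from $\cT$ and $r$.

\begin{lemma}\label{lem:triangle}
Let $(c,u,v,w)$ be a check. For all but $O(\delta)$ points $x\in X^1_c$, both
$h_w(x)$ and $g_u(f_v(x))$ are defined, and they are equal.
\end{lemma}
\begin{IEEEproof}
A \emph{chain} is a triple $(x,f_v(x),g_u(f_v(x)))$ whose entries are all
defined. Chains are pairwise disjoint. They cover all but at most $2r\gamma$
symbols of $X^1$, and likewise of $X^3$.

If $x\in X^1_c$ and $h_w(x)$ is defined, the regular symbol of $R_w$ that
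reads $x$ lies in $R_{w,c}$, because no other block of $R_w$ has access to
$X^1_c$. Call this symbol \emph{crossing} if $x$ and $h_w(x)$ lie in two
different chains. It suffices to show that there are $O(\delta)$ crossing
symbols.

View a crossing symbol as an arc from the chain of $x$ to the chain of
$h_w(x)$. These arcs form disjoint paths and cycles, with no loops. So there
is a set $B$ of pairwise vertex-disjoint arcs that contains at least a third
of them. Consider the $|B|$ chains that are tails of arcs of $B$. Let
$A^i\subseteq X^i$, $i=1,2,3$, be their symbols. Let $P'\subseteq P_v$ and
$Q'\subseteq Q_u$ be the regular symbols that join them. All five sets have
size $|B|$. Put
$$
Y=\cX\setminus(A^1\cup A^2\cup A^3).
$$

By Lemma~\ref{lem:regular}(a), the regular symbols of $P_v$ and $Q_u$ outside
$P'\cup Q'$ are functions of $Y$. Hence
\begin{equation}\label{eq:up}
H(P_v,Q_u\mid Y)\le2|B|+2r\gamma .
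\end{equation}
No head of an arc of $B$ is also a tail. So $B$ is a function of $(Y,A^1)$.
Also, $P'$ is a function of $(Y,A^1,A^2)$. The chain rule and
Lemma~\ref{lem:regular}(b) now give
\begin{align}
H(B,P',Q'\mid Y)&\ge H(B\mid\cX\setminus A^1)+H(P'\mid\cX\setminus A^2)
\nonumber\\
&\quad+H(Q'\mid\cX\setminus A^3)\nonumber\\
&\ge3|B|-3(r+1)\gamma .\label{eq:low}
\end{align}
Subtracting \eqref{eq:up} from \eqref{eq:low},
$$
H(B\mid P_v,Q_u,Y)\ge|B|-(5r+3)\gamma .
$$
Since $B\subseteq R_{w,c}$ and $D\subseteq Y$, the left side is at most
$7\delta$ by Lemma~\ref{lem:fd}. Hence $|B|=O(\delta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sound}]
Extend all $f_w,g_w,h_w$ to bijections arbitrarily. Write $\approx$ for
agreement of two maps outside $O(\delta)$ points. This relation is preserved
by composing with bijections. Summing Lemma~\ref{lem:triangle} over the
colors,
$$
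h_{uv}\approx g_uf_v\qquad\text{whenever }u,v,uv\in L .
$$
In particular $g_u\approx h_uf_1^{-1}$, $f_v\approx g_1^{-1}h_v$ and
$g_1f_1\approx h_1$. Therefore $h_{uv}\approx h_uh_1^{-1}h_v$. The
permutations $\pi_w=h_1^{-1}h_w$ of $\Omega=X^1$ thus satisfy
$\pi_{uv}\approx\pi_u\pi_v$, and $\pi_1$ is the identity.

Let $\sigma$ be the action with $\sigma_s=\pi_s$ for $s\in\Sigma$. From
$\pi_{s^{-1}}\pi_s\approx\pi_1$ we get $\pi_{s^{-1}}\approx\sigma_s^{-1}$.
Induction on the length of $w$ then gives $\pi_w\approx\sigma_w$ for all
$w\in L$.

Fix a color $c$ and $w\in K$. The following statements hold for all but
$O(\delta)$ points $x\in X^1_c$. If $w\in K_c$, the checks $(c,1,1,w)$ and
$(c,1,1,1)$ give $h_w(x)=g_1(f_1(x))=h_1(x)$, so $\sigma_wx=x$. If
$w\notin K_c$, then \eqref{eq:J} gives $h_1(x)\in X^3_c$ and
$h_w(x)\notin X^3_c$, so $\sigma_wx\ne x$.

Hence $\fix(x)=K_c$ for all but $O(\delta)$ points of $X^1_c$. As
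$0\le\varphi\le1$, we obtain
$$
N\val(\cT,\sigma)\ge\sum_cn_c\,\varphi(K_c)-O(\delta),
$$
which proves the lemma.
\end{IEEEproof}

\subsection{Computing the value of a test}

We do not know the color frequencies of a good action in advance. So we try
all frequencies on a grid.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\cT$ be a test, and let $\Gamma$ be the number of blocks of $\mathcal B$.
Fix $m\ge1$. Let $a=(a_c)$ range over the nonnegative integer vectors with sum
$m$. Let $G_a$ be the graph obtained from $\mathcal B$ with sizes $n_c=a_c$ by
making one vertex for each symbol. It has between $m$ and $\Gamma m$ vertices.
A vector code of length $p$ per vertex on $G_a$ is a code on $\mathcal B$ with
sizes $n_c=pa_c$. For those sizes the number \eqref{eq:k} equals $p\,k(a)$,
where $k(a)$ is its value at $p=1$. Define
\begin{gather*}
\Phi(a)=\frac1m\sum_ca_c\,\varphi(K_c),\\
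\Psi_m=\max_a\Big\{\Phi(a)-\frac\kappa m\big(k(a)-F(G_a)\big)\Big\}.
\end{gather*}
We claim that
\begin{equation}\label{eq:sandwich}
\val(\cT)-\frac{|\Lambda|+2\kappa\Gamma}m\le\Psi_m\le\val(\cT).
\end{equation}

Consider a code of dimension $\Delta$ on $G_a$. Lemma~\ref{lem:sound} applies
with $N=pm$ and $\delta=p(k(a)-\Delta)$, and gives
$$
\val(\cT)\ge\Phi(a)-\frac\kappa m\big(k(a)-\Delta\big).
$$
Take the supremum over all codes and use $F\le\rdss^{(r)}$. This is the upper
bound in \eqref{eq:sandwich}.

For the lower bound, let $\sigma$ be any finite action on $\Omega$, and put
$p=|\Omega|$. Take the partition and the linear code of
Lemma~\ref{lem:complete}, with sizes $m|\Omega_c|$. Choose $a$ so that
$|pa_c-m|\Omega_c||\le p$ for all $c$. Then
$\Phi(a)\ge\val(\cT,\sigma)-|\Lambda|/m$.

We adjust this code to the sizes $pa_c$. Each block changes by at most $p$
symbols. A block is enlarged by adding symbols that are always zero. A symbol
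is removed by keeping only the codewords that vanish there. Both operations
preserve linearity and locality, and together they reduce $\log_q|\cC|$ by at
most $\Gamma p$. The number $k$ is the total size of a set of blocks, so it
also changes by at most $\Gamma p$. Therefore
$$
F(G_a)\ge\lin_q^{(r)}(G_a)\ge k(a)-2\Gamma .
$$
As $\sigma$ was arbitrary, \eqref{eq:sandwich} follows.

Suppose $F$ could be computed to within $\epsilon n$. Running the algorithm on
the finitely many graphs $G_a$ gives $\Psi_m$ to within
$\kappa\Gamma\epsilon$. Given $\theta$, choose $\epsilon$ and $m$ with
$$
\kappa\Gamma\epsilon+\frac{|\Lambda|+2\kappa\Gamma}m\le\theta .
$$
We then obtain $\val(\cT)$ to within $\theta$, contrary to
Theorem~\ref{thm:al}. An algorithm with error $n^{0.99}$ serves equally well,
since $n^{0.99}\le\epsilon n$ once $m\ge\epsilon^{-100}$.
\end{IEEEproof}

\section{The length of vector codes and extension to index coding}
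\label{sec:ext}

Throughout this section, $r\ge2$ and $q$ are fixed. For locality one, a $p$
that achieves the optimum can be read off the linear program in
Proposition~\ref{prop:one}. The situation for $r\ge2$ is very different.

\begin{corollary}
Let $p^*(n)$ be the least integer such that every $n$-vertex directed graph
$G$ has a locality-$r$ code over $\ff_q$ with $p\le p^*(n)$ and dimension at
least $\rdss_q^{(r)}(G)-1$. For every computable function $\psi$, we have
$p^*(n)>\psi(n)$ for infinitely many $n$. The same holds for linear codes,
with $\lin_q^{(r)}$ in place of $\rdss_q^{(r)}$.
\end{corollary}
\begin{IEEEproof}
Otherwise, after changing finitely many values of $\psi$, we have
$p^*\le\psi$. Searching all codes with $p\le\psi(n)$ then finds the capacity
to within $1$. This contradicts Theorem~\ref{thm:main}.
\end{IEEEproof}

Converse bounds for storage codes are usually obtained from linear programs
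built on information inequalities; see, for example, \cite{mmv}. No effective
refinement of such methods can be tight under a locality constraint.

\begin{corollary}
Suppose an algorithm, given $G$, lists rational upper bounds on
$\rdss_q^{(r)}(G)$. Then for some directed graph $G$, the infimum of the list
is strictly larger than $\rdss_q^{(r)}(G)$.
\end{corollary}
\begin{IEEEproof}
Otherwise, run the algorithm alongside an enumeration of all codes, and stop
when some bound is within $1$ of the dimension of some code.
\end{IEEEproof}

We turn to the dual problem. In a vector index code for $G$, receiver $v$
wants a message in $\ff_q^p$ and knows the messages of $N(v)$. Say that the
code has \emph{side information locality} $r$ if each wanted symbol is decoded
from the broadcast and a fixed set of at most $r$ known symbols. (This differs
from the locality studied in \cite{natarajan}, which limits access to the
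broadcast.) Let $\indx_q^{(r)}(G)$ be the infimum of the broadcast length
divided by $p$, over all $p$ and all such codes.

\begin{corollary}
For every directed graph $G$,
$$
\indx_q^{(r)}(G)=n-\rdss_q^{(r)}(G).
$$
Hence no algorithm, given $G$ and $\epsilon$, approximates $\indx_q^{(r)}(G)$
to within $\epsilon n$.
\end{corollary}
\begin{IEEEproof}
A choice of the sets that are read is a directed graph $\tilde G$ on the $np$
symbols. The storage codes and index codes for $G$ with these sets are exactly
the scalar storage codes and index codes for $\tilde G$. The duality theorem
\cite[Thm.~1]{mazumdar} (see also \cite{alon}) states that the best scalar
length and dimension satisfy
$$
0\le\indx_q(\tilde G)-\big(np-\rdss_q(\tilde G)\big)\le O(\log np).
$$
Divide by $p$. Repeating a storage code makes $p$ arbitrarily large without
changing its dimension or locality, so the error term vanishes.
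\end{IEEEproof}

\begin{remark}
The bound on locality was used only for the symbols of the links, and there
only its average matters. Suppose each vertex may read $rp$ symbols in total,
counted with multiplicity. The matchings in Lemma~\ref{lem:regular} account
for at least $r(N-\gamma)$ of the at most $rN$ reads of a link. So at most
$r\gamma$ symbols make an additional read, and we may declare them irregular.
Only the constants change. Thus Theorem~\ref{thm:main} also holds for average
locality $r$ at each vertex.
\end{remark}

\begin{remark}
Three questions are left open. First, the accuracy in Theorem~\ref{thm:main}
is part of the input, so we do not rule out an algorithm with a fixed ratio
such as $1.01$. Second, our graphs are directed. Third, we do not know whether
the capacity of \cite{mazumdar}, with no bound on locality, is computable.
Without Lemma~\ref{lem:regular}, a linear code on our graphs may use arbitrary
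invertible matrices in place of permutations, and Theorem~\ref{thm:al} says
nothing about those.
\end{remark}

\end{document}
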